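\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\def\norm#1{\|#1\|}
\def\argmin{\mathop{\rm arg\,min}}
\def\R{\mathbb{R}}

\title{Greedy Newton without a Minimizer:\\ Sharp Asymptotic Lower Bounds for Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shea and Schmidt observed that Newton's method with an exact line search, or ``greedy Newton'' (GN), is especially fast on separable logistic regression, and they asked for a rate. We determine which asymptotic rates can be guaranteed when the logistic loss has no minimizer. For every $\rho>1$ we construct 11 separable examples in three dimensions on which GN, started at zero, never terminates and has order of convergence exactly $\rho$. This is best possible, since we also show that every non-terminating run on separable data has order greater than 1. When only part of the data is separable, GN can lose superlinear convergence. On every such dataset, from all near-optimal starting points outside a thin neighbourhood of an affine subspace, the step sizes tend to the root $\alpha_*\approx1.4777$ of $(\alpha-1)^2=e^{-\alpha}$, and the ratio of successive sub-optimalities tends to $e^{-\alpha_*}\approx0.2282$. Neither constant depends on the data. If the separating direction is unique, these limits hold for every non-terminating run.
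\end{abstract}

\section{Introduction}

Given examples $a_1,\dots,a_m\in\R^n$, each already multiplied by its label $\pm1$, logistic regression minimizes
\[
f(x)=\sum_{i=1}^m\ell(a_i^\top x),\qquad \ell(z)=\log(1+e^{-z}).
\]
Newton's method with an exact line search takes the steps
\begin{equation}
\label{eq:GN}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-\nabla^2f(x_k)^{-1}\nabla f(x_k),\qquad \alpha_k=\argmin_\alpha f(x_k+\alpha d_k).
\end{equation}
Shea and Schmidt~\cite{SS} name this method greedy Newton (GN). For smooth strongly convex functions they prove a global linear rate, and a local quadratic rate if the Hessian is Lipschitz. Their largest experimental gains lie outside this theory. On two separable datasets, where $f$ has no minimizer, GN needed only four iterations and one iteration, while backtracking was slow. Their fifth open problem asks for a faster rate on separable problems.

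The experiments suggest two stronger statements, and we show that both are false.
\begin{itemize}
\item One might expect that {\bf GN terminates on separable data}. Once some $d_k$ separates the data, the line search drives the loss to zero. Failing that, one might expect the usual quadratic rate.
\item One might expect that {\bf the line search makes up for a missing minimizer}. A unit Newton step only divides an exponential tail by $e$, and an exact line search is free to go much further.
\end{itemize}

Our results are as follows.
\begin{enumerate}
\item For every $\rho>1$ there is a separable dataset with $m=11$ and $n=3$ on which GN, from $x_0=0$, runs forever with order of convergence exactly $\rho$ (Section~\ref{sec:sep}).
\item On every dataset that is only partly separable, GN converges linearly, with $\alpha_k\to1.4777\ldots$, from all near-optimal points outside an explicit thin set. If the separating direction is unique, every non-terminating run does so (Section~\ref{sec:quasi}).
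\item Both bounds are sharp. When there is no minimizer, a non-terminating run either has this linear rate or has order greater than 1. On separable data only the second case occurs, which answers the open problem asymptotically (Section~\ref{sec:sharp}).
\item When there is no minimizer, Armijo backtracking from a unit step has asymptotic ratio $1/e$. So in the linear case the exact line search saves a factor of $1.4777\ldots$ in iterations and no more (Section~\ref{sec:armijo}).
\end{enumerate}

We know of no earlier publication giving the asymptotic rate of GN on these problems. The global rates for GN of Hanzely et al.~\cite{HAT} concern functions that have a minimizer. Karimireddy et al.~\cite{KSJ} prove linear rates for damped Newton steps under Hessian stability, and give an example where a line search does worse than a trust region. On separable data, gradient descent converges linearly with adaptive steps~\cite{AS}, and with very large non-monotone steps it reaches any accuracy in a fixed number of iterations~\cite{ZWLB,MB}. Our first result shows that the unbounded steps of GN do not have this effect.

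We rely on the classification of separated data by Albert and Anderson~\cite{AA}, in the form given by Ji and Telgarsky~\cite{JT}. We also use Jacobi's formula for weighted least squares (see~\cite{BT}). Passing to a piecewise-linear limit for long steps parallels the use of the perceptron in~\cite{MB}. Related phenomena are the limiting behaviour of steepest descent~\cite{Akaike}, the cycles of AdaBoost~\cite{RDS}, and the linear convergence of Newton's method at singular roots~\cite{Griewank}. Section~\ref{sec:examples} works through two small examples.

\section{Convergence of Greedy Newton without a Minimizer}

Let $A$ be the matrix with rows $a_i^\top$. We assume that no row is zero and that $A$ has rank $n$. (For lower rank, use the pseudo-inverse in~\eqref{eq:GN} and restrict to the row space.) We work in exact arithmetic, and we call $a_i^\top x$ the margin of example $i$ at $x$.

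Following~\cite{JT}, let $S$ be the set of examples that have a positive margin at some point of the cone $\{x:Ax\ge0\}$. Adding such points gives a vector $\bar x$ whose margins are positive on $S$ and zero elsewhere. We assume throughout that $S\ne\emptyset$, so that $f$ has no minimizer. The data is \emph{separable} if $S$ contains every example, and \emph{quasi-separable} otherwise. The second case is the quasi-complete separation of~\cite{AA}. It arises, for instance, when otherwise overlapping data has a rare binary feature that occurs with only one label.

Let $P$ be the orthogonal projection onto $V=\operatorname{span}\{a_i:i\notin S\}$, and let $F(x)=\sum_{i\notin S}\ell(a_i^\top x)$. Every nonzero $v\in V$ has a negative margin on some $i\notin S$. Otherwise $v+T\bar x$ would lie in the cone for large $T$, which would make $v$ orthogonal to $V$. So $F$ is coercive on $V$, with a positive definite Hessian and a unique minimizer $v_*$ there, and $\inf f=F(v_*)$. The sub-optimality splits into two non-negative parts,
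\[
\Delta(x)=f(x)-\inf f=Q(x)+E(x),\qquad Q(x)=F(Px)-F(v_*),\qquad E(x)=\sum_{i\in S}\ell(a_i^\top x).
\]
We write $\Delta_k=\Delta(x_k)$. For separable data, $V=\{0\}$ and $\Delta=f$.

If $Ad_k$ has a negative entry, the line search has a unique minimizer $\alpha_k>0$. If $Ad_k\ge0$, the loss decreases along the whole ray and we say that GN \emph{terminates}. A run that never terminates is \emph{infinite}. All proofs are in Appendix~\ref{app}.

\subsection{Lower Bound for Separable Data}
\label{sec:sep}

Our first result rules out termination, and every fixed order of convergence, as a general guarantee.

\begin{proposition}
\label{prop:sep}
For every $\rho>1$ there is a matrix $A\in\R^{11\times3}$ with positive entries such that the GN run from $x_0=0$ is infinite and
\[
\lim_{k\to\infty}\frac{\log f(x_{k+1})}{\log f(x_k)}=\rho.
\]
The run remains infinite under all sufficiently small perturbations of $A$ and $x_0$.
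\end{proposition}

Reaching accuracy $\epsilon$ on this data takes $(1+o(1))\log\log(1/\epsilon)/\log\rho$ iterations, so the leading constant can be arbitrarily large at a fixed problem size. The iterates spiral outwards, visiting the three coordinate axes in turn. Each Newton direction is determined by the three examples with the smallest margins, and it decreases the margin of another example that then stops the line search.

The problem itself is easy. Every example has cosine at least $1/\sqrt3$ with $(1,1,1)$, and the negative gradient at any point separates the data. In particular, the gradient line search in the hybrid method of~\cite[Section~2.4]{SS} drives the loss to zero at once.

\subsection{Lower Bound for Quasi-Separable Data}
\label{sec:quasi}

Let $\alpha_*\approx1.4777$ be the unique root greater than 1 of $(\alpha-1)^2=e^{-\alpha}$. We next give conditions under which
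\begin{equation}
\label{eq:linear}
\alpha_k\to\alpha_*\qquad\text{and}\qquad\frac{\Delta_{k+1}}{\Delta_k}\to e^{-\alpha_*}\approx0.2282.
\end{equation}

\begin{proposition}
\label{prop:quasi}
Let the data be quasi-separable.
\begin{enumerate}
\item[(a)] There are $\epsilon,K>0$, depending only on the data, such that the GN run is infinite and satisfies~\eqref{eq:linear} whenever
\[
\Delta(x_0)\le\epsilon\qquad\text{and}\qquad\norm{Px_0-v_*}\ge K\Delta(x_0).
\]
\item[(b)] Suppose there is a linearly independent set of vectors such that each $(I-P)a_i$ with $i\in S$ is a positive multiple of one of them. Then every infinite GN run, from any $x_0$, satisfies~\eqref{eq:linear}. This applies in particular when the cone $\{x:Ax\ge0\}$ is a single ray.
\end{enumerate}
\end{proposition}

The condition in (a) excludes little. On a sublevel set $\{\Delta\le\delta\}$ with $\delta\le\epsilon$, the distance $\norm{Px-v_*}$ ranges up to order $\sqrt\delta$, while the excluded points have distance below $K\delta$. So every quasi-separable dataset has an open set of starting points from which GN is only linear.

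The constant comes from a compromise between the two parts of $\Delta$. We show that along the Newton direction
\[
\Delta(x+\alpha d)\approx(\alpha-1)^2Q(x)+e^{-\alpha}E(x).
\]
The first term favours $\alpha=1$ and the second favours $\alpha=\infty$. With $r=2Q/E$, this model is minimized at $\alpha=1+\beta$, where $\beta>0$ solves
\begin{equation}
\label{eq:beta}
\beta e^{1+\beta}=1/r.
\end{equation}
After the step, the new value of $r$ in the model is $\beta$. The map $r\mapsto\beta$ does not involve the data, and its fixed point $\beta_*=\alpha_*-1$ attracts every $r>0$.

\subsection{Sharpness of the Lower Bounds}
\label{sec:sharp}

No other asymptotic behaviour is possible.

\begin{proposition}
\label{prop:sharp}
Let the data be separable or quasi-separable. There is $c>0$, depending only on the data, such that every infinite GN run satisfies either~\eqref{eq:linear} or
\begin{equation}
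\label{eq:super}
\alpha_k\to\infty,\qquad\Delta_k\to0,\qquad\text{and}\qquad\Delta_{k+1}\le\Delta_k^{1+c}\ \text{ for all large }k.
\end{equation}
On separable data, every infinite run satisfies~\eqref{eq:super}.
\end{proposition}

Thus GN is superlinear on each separable problem on which it does not terminate. By Proposition~\ref{prop:sep}, the constant $c$ cannot be bounded below in terms of $m$ and $n$.

On some real datasets, Shea and Schmidt saw the step size settle into an oscillation between two values, and they suspected their Hessian modification~\cite[Appendix~C]{SS}. Proposition~\ref{prop:sharp} supports this explanation, since separation alone cannot cause such an oscillation in the unmodified method.

\subsection{Comparison with Armijo Backtracking}
\label{sec:armijo}

The same estimates give the rate of the usual baseline.

\begin{proposition}
\label{prop:armijo}
Let the data be separable or quasi-separable. Consider Newton's method with Armijo backtracking from the step size $1$, with a fixed backtracking factor and a sufficient decrease factor $\sigma\in(0,1/2)$. From every $x_0$ it eventually accepts only unit steps, and $\Delta_{k+1}/\Delta_k\to1/e$.
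\end{proposition}

Backtracking therefore needs $(1+o(1))\log(1/\epsilon)$ iterations to reach accuracy $\epsilon$. An infinite GN run needs $O(\log\log(1/\epsilon))$ iterations on separable data, but $(1+o(1))\log(1/\epsilon)/\alpha_*$ under the conditions of Proposition~\ref{prop:quasi}.

\section{Examples}
\label{sec:examples}

Our first example is a $2\times2$ table with an empty cell. One group has two positive labels and one negative label, and the other group has a single positive label:
\[
a_1=a_2=(1,0),\qquad a_3=(-1,0),\qquad a_4=(0,1).
\]
The cone $\{x:Ax\ge0\}$ is a ray, and $v_*=(\log2,0)$. The Hessian is diagonal, so GN terminates only if the first coordinate of an iterate equals $\log2$. The term $\ell(a_4^\top x)$ has negative slope along every Newton direction. Hence $F$ has positive slope at the end of each line search, and the first coordinate there is not $\log2$. The run from $x_0=0$ is therefore infinite, and it satisfies~\eqref{eq:linear} by Proposition~\ref{prop:quasi}(b).

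Our second example shows that Proposition~\ref{prop:quasi}(b) needs some hypothesis. Take the data of Proposition~\ref{prop:sep}, give each example a fourth feature equal to zero, and add the two examples $\pm(0,0,0,1)$. The result is quasi-separable. From $x_0=0$ the fourth coordinate stays at its optimal value of zero, and the other three evolve as before. This run is infinite and has order $\rho$. It lies in the subspace $Px=v_*$, which part (a) excludes.

\section{Open Problems}

Our results are asymptotic, and they do not bound the number of iterations before the limiting rates appear. The following questions remain open.
\begin{enumerate}
\item Section~\ref{sec:sep}: are three dimensions needed for an infinite run that survives perturbations of the data?
\item Section~\ref{sec:quasi}: does~\eqref{eq:linear} hold from almost every $x_0$ on every quasi-separable dataset?
\item Section~\ref{sec:sharp}: for separable data with binary features, how close to 1 can the order be as a function of $n$?
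\end{enumerate}

\appendix

\section{Analysis of Greedy Newton without a Minimizer}
\label{app}

At a point $x$ with Newton direction $d$, write
\[
z_i=a_i^\top x,\qquad t_i=a_i^\top d,\qquad s_i=-\ell'(z_i),\qquad w_i=\ell''(z_i),\qquad y_i=s_i/w_i=1+e^{-z_i}.
\]
A superscript $+$ marks a quantity at the next iterate.

\subsection{The Newton Direction}

The Newton equation says that $d$ minimizes $\sum_iw_i(a_i^\top d-y_i)^2$. Cramer's rule and the Cauchy--Binet formula give Jacobi's formula
\begin{equation}
\label{eq:jacobi}
d=\frac{\sum_Bw_B\det(A_B)\operatorname{adj}(A_B)\,y_B}{\sum_Bw_B\det(A_B)^2},\qquad w_B=\prod_{i\in B}w_i.
\end{equation}
Here $B$ ranges over sets of $n$ examples, and $A_B$ and $y_B$ consist of the corresponding rows. So $d$ is a convex combination of the vectors $A_B^{-1}y_B$ with $A_B$ invertible.

\begin{lemma}
\label{lem:conv}
The Newton direction is bounded on each sublevel set of $f$. Moreover, $\Delta_k\to0$ along every infinite GN run and every run of the backtracking method in Proposition~\ref{prop:armijo}.
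\end{lemma}

\begin{proof}
Since $y_i=e^{\ell(z_i)}\le e^{f(x)}$, boundedness follows from~\eqref{eq:jacobi}. Let $\chi\ge1$ bound all $|t_i|$ on $\{f\le f(x_0)\}$, and put $\lambda^2=-\nabla f(x)^\top d=\sum_iw_it_i^2$. Because $|\ell'''|\le\ell''$, the second derivative of $f(x+\alpha d)$ is at most $e^{\chi\alpha}\lambda^2$ for $\alpha\ge0$. Hence
\[
f(x+\alpha d)\le f(x)-\alpha\lambda^2/2\qquad\text{for }0\le\alpha\le1/(3\chi).
\]
Both methods thus decrease $f$ by at least a fixed multiple of $\lambda_k^2$, so $\lambda_k\to0$. The Hessian is bounded, so $\nabla f(x_k)\to0$. The identity $-\nabla f(x)^\top\bar x=\sum_{i\in S}s_ia_i^\top\bar x$ now shows that $z_i\to\infty$ for every $i\in S$. Thus $E(x_k)\to0$ and $\nabla F(Px_k)\to0$. As $Px_k$ is bounded, it converges to $v_*$.
\end{proof}

\subsection{Lower Bound for Separable Data}

This section proves Proposition~\ref{prop:sep}. We first describe a GN step taken far from the origin.

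\begin{lemma}
\label{lem:far}
Consider a sequence of datasets converging to $A$, together with points $x$ and scalars $T\to\infty$. Suppose that $x/T\to\xi$ with $A\xi\ge0$, and that $y\to\bar y\in\R^m$. Suppose also that:
\begin{enumerate}
\item[(i)] Some set $B$ of $n$ examples has $A_B$ invertible and $a_i^\top\xi<a_j^\top\xi$ for all $i\in B$ and $j\notin B$.
\item[(ii)] With $h=A_B^{-1}\bar y_B$, there is a point $\xi^+=\xi+\zeta_*h$ whose smallest margin is positive and is attained by examples $i,j$ with $a_i^\top h>0>a_j^\top h$.
\end{enumerate}
Then the GN step eventually exists, and $x^+/T\to\xi^+$.
\end{lemma}

\begin{proof}
We have $T^{-1}\log w_i\to-a_i^\top\xi$. By (i), $w_{B'}/w_B\to0$ for all $B'\ne B$, so~\eqref{eq:jacobi} gives $d\to h$. By (ii), the function $\psi(\zeta)=\min_ia_i^\top(\xi+\zeta h)$ has a strict positive maximum at $\zeta_*$. Wherever $\psi(\zeta)>0$,
\[
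-T^{-1}\log f(x+T\zeta d)\to\psi(\zeta).
\]
So for each small $\epsilon>0$, the loss at $\zeta_*$ is eventually below the loss at both $\zeta_*\pm\epsilon$. By convexity, the minimizer lies between these two points.
\end{proof}

\paragraph{The data.}
Let $q=\rho+1$, and choose $\tau,p,\gamma$ with
\[
1<\tau<p<\rho,\qquad\tau<2\gamma<2.
\]
Put $q'=q+(\tau-1)/\rho$, and let $R(\xi_1,\xi_2,\xi_3)=(\xi_3,\xi_1,\xi_2)$. The first nine examples are permuted by $R$:
\[
\begin{array}{lll}
a_1=(1,q,p),&a_2=(1,q,q),&a_3=(\tau,q',q),\\
a_4=(p,1,q),&a_5=(q,1,q),&a_6=(q,\tau,q'),\\
a_7=(q,p,1),&a_8=(q,q,1),&a_9=(q',q,\tau).
\end{array}
\]
The tenth is $a_{10}=(2\gamma,\ 2q-2(1-\gamma)/\rho,\ q)$, and all its entries exceed $\tau$. For $h=(-1,\rho,0)/(\rho q-1)$, direct calculation gives
\begin{equation}
\label{eq:h}
a_1^\top h=a_2^\top h=a_3^\top h=1,\qquad a_4^\top h>0>a_5^\top h,\qquad a_i^\top h\le1\ \ (i\le9),\qquad a_{10}^\top h=2.
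\end{equation}
The triples $\{a_1,a_2,a_3\}$ and $\{a_1,a_2,a_{10}\}$ are linearly independent. Indeed, $a_2-a_1$ is a nonzero multiple of $(0,0,1)$, while the inner products of $a_1$, $a_3$, $a_{10}$ with the pair $((1,0,0),h)$ are $(1,1)$, $(\tau,1)$, $(2\gamma,2)$ respectively.

The last example steers the first step. For small $\delta\ge0$ and $\nu\in(0,1)$, define
\[
\xi^\delta=(1,0,0)-(\gamma+\delta)h,\qquad g=\sum_{i=1}^{10}(1-\nu a_i^\top\xi^\delta)a_i,\qquad a_{11}=\kappa g,
\]
where $\kappa$ is the positive root of $\kappa(\nu\kappa\,g^\top\xi^\delta-1)=1$. By~\eqref{eq:h},
\begin{equation}
\label{eq:xi}
a_{10}^\top\xi^\delta=-2\delta,\qquad a_1^\top\xi^0=a_2^\top\xi^0=1-\gamma,\qquad a_i^\top\xi^0\ge\tau-\gamma\ \ (3\le i\le9).
\end{equation}
If $\delta=0$ and $\nu\to0$, then $g$ tends to $\sum_{i\le10}a_i$. This vector has positive entries and a positive inner product with $\xi^0$, so $\kappa$ exists and tends to infinity. Fix $\nu$ so small that, at $\delta=0$, all entries of $a_{11}$ exceed $\tau$ and $a_{11}^\top\xi^0>1$. Call the resulting matrix $A_\delta$. Only its last row depends on $\delta$, and it does so continuously. The choice of $\kappa$ gives
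\begin{equation}
\label{eq:normal}
\sum_{i=1}^{11}(1-\nu a_i^\top\xi^\delta)a_i=0.
\end{equation}

\paragraph{A trapping region.}
For $0<\omega<\rho-1$, let $X=\{(1,\xi_2,\xi_3):|\xi_2|,|\xi_3|\le\omega\}$. Take $\omega$ small and consider the data $A_0$. At each $\xi\in X$ all margins are positive, and those of examples $1,2,3$ are strictly below the rest. The line through $\xi$ in direction $h$ contains
\[
\xi^+=(0,\ \rho+\xi_2,\ \xi_3).
\]
At $\xi^+$, examples 4 and 5 have equal positive margins that are strictly below the rest. So Lemma~\ref{lem:far} applies, with $\bar y$ the all-ones vector. Since $X$ is compact, its conclusion is uniform: as $T\to\infty$ and the data tends to $A_0$, GN maps $T\xi$ to $T^+R(1,\xi_2',\xi_3')$, where
\begin{equation}
\label{eq:cycle}
\frac{T^+}{T}=\rho+\xi_2+o(1),\qquad\xi_2'=\frac{\xi_3}{\rho+\xi_2}+o(1),\qquad\xi_3'=o(1).
\end{equation}
This argument uses $a_{10}$ and $a_{11}$ only through the fact that their entries exceed $\tau$. For small $\omega$ it therefore also applies on $RX$ and $R^2X$, with the coordinates shifted.

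Now $\rho+\xi_2\ge\rho-\omega>1$. So there are $T_0$ and an open neighbourhood $\mathcal U$ of $A_0$ such that, for all data in $\mathcal U$, GN maps each set
\[
C_j=\{TR^j\xi:T\ge T_0,\ \xi\in X\}
\]
into $C_{j+1}$, and multiplies $T$ by at least a fixed factor greater than 1. Note that $C_3=C_0$.

\paragraph{Entering the region from the origin.}
Run GN on $A_\delta$ with $\delta>0$. At $x_0=0$ we have $w_i=1/4$ and $y_i=2$, so~\eqref{eq:normal} gives $d_0=2\nu\xi^\delta$. Since $a_{10}^\top\xi^\delta<0$, the step exists, and $x_1=T\xi^\delta$ for some $T>0$.

Let $\delta\to0$. For the data $A_0$, the loss has negative slope along the whole ray through $\xi^0$, so $T\to\infty$. At $x_1$ we have $s_{10}\ge1/2$, and the optimality of the step gives
\[
\delta\le2\delta s_{10}=\sum_{i\ne10}s_i\,a_i^\top\xi^\delta=O\big(e^{-(1-\gamma)T/2}\big).
\]
Hence $z_{10}=-2\delta T\to0$. So $y_{10}\to2$, and all other $y_i\to1$. By~\eqref{eq:h} and~\eqref{eq:xi}, Lemma~\ref{lem:far} applies at $x_1$ with $\xi=\xi^0$, with $B=\{1,2,10\}$, with the same vector $h$, and with $\xi^+=(0,\rho,0)$. Thus $x_2/T\to(0,\rho,0)$.

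Fix $\delta$ so small that $A_\delta\in\mathcal U$, that $x_2$ is in the interior of $C_1$, and that the strict inequalities used for~\eqref{eq:cycle} also hold for $A_\delta$. The run is then infinite. The point $x_2$ depends continuously on the data and on $x_0$ by the implicit function theorem, so nearby runs are infinite too.

\paragraph{The order.}
For $k\ge2$, write $x_k=T_kR^{k-1}\xi^{(k)}$ with $\xi^{(k)}\in X$. We have $T_k\to\infty$. Applying Lemma~\ref{lem:far} to the constant sequence $A_\delta$ shows that~\eqref{eq:cycle} holds as $k\to\infty$. It gives first $\xi_3^{(k)}\to0$, then $\xi_2^{(k)}\to0$, and then $T_{k+1}/T_k\to\rho$. The smallest entry in each column of $A_\delta$ is 1, so $-\log f(x_k)/T_k\to1$. This proves Proposition~\ref{prop:sep}.\qed

\subsection{The Loss along the Newton Direction}

From now on the data is fixed. Constants in $O(\cdot)$ depend only on the data, and $o(1)$ is uniform as $\Delta\to0$. Quantities without an argument are evaluated at $x$. Put
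\[
u=Px-v_*,\qquad H=\nabla^2F(v_*),\qquad\norm u_H^2=u^\top Hu,\qquad\Lambda=\log(1/\Delta).
\]
Taylor's theorem gives
\begin{equation}
\label{eq:taylor}
Q=\tfrac12\norm u_H^2+O(\norm u^3),\qquad\nabla F(Px)=Hu+O(\norm u^2).
\end{equation}
In particular, $\norm u=O(\sqrt\Delta)$ when $\Delta$ is small.

\begin{lemma}
\label{lem:model}
There is $\theta\in(0,1/26]$ such that, whenever $\Delta$ is small enough, $Pd=-u+O(\Delta)$ and, for $0\le\alpha\le4\theta\Lambda$,
\begin{align*}
Q(x+\alpha d)&=(\alpha-1)^2Q+O(\Delta^{5/4}),&\partial_\alpha Q(x+\alpha d)&=2(\alpha-1)Q+O(\Delta^{5/4}),\\
E(x+\alpha d)&=e^{-\alpha}E\,(1+O(\Delta^\theta)),&\partial_\alpha E(x+\alpha d)&=-e^{-\alpha}E\,(1+O(\Delta^\theta)).
\end{align*}
\end{lemma}

\begin{proof}
Let $\chi\ge1$ bound all $|t_i|$ on $\{\Delta\le1\}$. The Newton equation reads
\[
\nabla^2F(Px)Pd+\nabla F(Px)=\sum_{i\in S}(s_i-w_it_i)a_i=O(E).
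\]
Since $\nabla F(Px)=\nabla^2F(Px)u+O(\norm u^2)$, we get $Pd=-u+O(\Delta)$. Substituting $u+\alpha Pd=(1-\alpha)u+O(\alpha\Delta)$ in~\eqref{eq:taylor} gives both formulas for $Q$, with errors $O((1+\alpha)^3\Delta^{3/2})=O(\Delta^{5/4})$.

For $E$, let $z_{\min}=\min_{i\in S}z_i$, so that $E$ is within constant factors of $e^{-z_{\min}}$. For each $J\subseteq S$, consider the linear system
\[
a_i^\top h=1\quad(i\in J),\qquad h\in V^\perp.
\]
Fix one solution of each solvable system. Each unsolvable system has a positive minimum residual over $V^\perp$ in the maximum norm. Choose $\eta\in(0,1]$ less than half of each of these finitely many residuals, and take
\[
J=\{i\in S:z_i\le(1+\eta)z_{\min}\}.
\]
As $Px$ is bounded, the vector $(I-P)x/z_{\min}$ has residual at most $\eta+O(1/z_{\min})$ for this $J$. For small $\Delta$ the system is therefore solvable. Let $h=O(1)$ be its fixed solution.

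The vectors $d$ and $h+Pd$ have the same margins outside $S$, so the least-squares property of $d$ gives
\[
\sum_{i\in S}w_i(t_i-y_i)^2\le\sum_{i\in S}w_i\big(a_i^\top(h+Pd)-y_i\big)^2=O(E\Delta)+O(E^{1+\eta})=O(E\Delta^\eta).
\]
Here each $i\in J$ has residual $a_i^\top Pd-e^{-z_i}=O(\sqrt\Delta)$, and each $i\in S\setminus J$ has a bounded residual and weight $O(E^{1+\eta})$. On $S$ we have $w_i\ge e^{-z_i}/4$ and $y_i=1+O(E)$. The Cauchy--Schwarz inequality then gives
\[
\sum_{i\in S}e^{-z_i}|t_i-1|=O(E\Delta^{\eta/2}).
\]
On $[-\chi,\chi]$, the functions $t\mapsto e^{-\alpha t}$ and $t\mapsto te^{-\alpha t}$ are Lipschitz with constant $e^{2\chi\alpha}$. Also, $\ell(z)$ and $-\ell'(z)$ each differ from $e^{-z}$ by at most $e^{-2z}$. It follows that $E(x+\alpha d)$ and $-\partial_\alpha E(x+\alpha d)$ both equal
\[
e^{-\alpha}E+O\big(e^{2\chi\alpha}(E\Delta^{\eta/2}+E^2)\big)=e^{-\alpha}E\,\big(1+O(e^{3\chi\alpha}\Delta^{\eta/2})\big).
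\]
Take $\theta=\eta/(26\chi)$. For $\alpha\le4\theta\Lambda$ we have $e^{3\chi\alpha}\Delta^{\eta/2}\le\Delta^{\eta/26}\le\Delta^\theta$.
\end{proof}

\subsection{Lower Bound for Quasi-Separable Data}

This section proves Proposition~\ref{prop:quasi}. Recall that $r=2Q/E$ and $\beta_*=\alpha_*-1$. Call $x$ \emph{balanced} if $r>0$ and
\[
D:=|\log(r/\beta_*)|\le\theta\Lambda.
\]

\begin{lemma}
\label{lem:balanced}
If $x$ is balanced and $\Delta$ is small enough, the GN run from $x$ is infinite and satisfies~\eqref{eq:linear}.
\end{lemma}

\begin{proof}
Let $\beta$ solve~\eqref{eq:beta}, so that $e^{-1-\beta}E=2\beta Q$. Since $\beta_*\Delta^\theta\le r\le\beta_*\Delta^{-\theta}$, there is an absolute constant $c_0>0$ such that, for small $\Delta$,
\[
Q\ge c_0\Delta^{1+\theta},\qquad c_0\Delta^\theta\le\beta\le\theta\Lambda.
\]
As $4\theta<1/4$, the error $\Delta^{5/4}$ is $O(\Delta^\theta)$ relative to both $\beta Q$ and $\beta^2Q$. For $\alpha=1+\beta(1+\zeta)$ with $|\zeta|\le\Delta^{\theta/2}$, Lemma~\ref{lem:model} gives
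\[
\partial_\alpha\Delta(x+\alpha d)=2\beta Q\,\big[1+\zeta-e^{-\beta\zeta}+O(\Delta^\theta)\big].
\]
The expression $1+\zeta-e^{-\beta\zeta}$ has the sign of $\zeta$ and absolute value at least $|\zeta|$. So the derivative changes sign in this range of $\alpha$, and the greedy step lies there. Using Lemma~\ref{lem:model} again,
\begin{equation}
\label{eq:step}
\alpha=1+\beta+o(1),\qquad Q^+=\beta^2Q\,(1+o(1)),\qquad E^+=e^{-1-\beta}E\,(1+o(1)).
\end{equation}
In particular, $r^+=\beta(1+o(1))$.

The map $\log r\mapsto\log\beta$ fixes $\log\beta_*$ and has derivative $-1/(1+\beta)\in(-1,0)$. Integrating from the fixed point, we obtain
\[
D^+\le D-\phi(D)+o(1),
\]
where $\phi(D)$ is the smaller of the integrals of $\beta/(1+\beta)$, with respect to $\log r$, over the two intervals of length $D$ adjacent to $\log\beta_*$. The function $\phi$ is increasing, and $0<\phi(D)<D$ for $D>0$.

Take $\Delta$ so small that the error term is at most $\phi(1)$ and $\theta\Lambda\ge2$. Then $D^+\le\max\{D,2\}\le\theta\Lambda^+$, so $x^+$ is balanced. By induction the run is infinite, and $\Delta_k\to0$ by Lemma~\ref{lem:conv}. For any $\delta>0$, the error term is eventually at most $\phi(\delta)/2$. From then on $D_k$ drops by at least $\phi(\delta)/2$ whenever $D_k\ge\delta$, and once it is below $2\delta$ it stays there. Hence $D_k\to0$. Since $\beta_*^2=e^{-1-\beta_*}=e^{-\alpha_*}$, the limits~\eqref{eq:linear} follow from~\eqref{eq:step}.
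\end{proof}

\paragraph{Proof of part (a).}
Write $Pd=-u+b$, where $b=O(\Delta)$ by Lemma~\ref{lem:model}. Choose $K'$ so that $\norm u_H\ge K'\Delta$ implies $\norm b_H\le\norm u_H/10$. Call $x$ \emph{regular} if $\norm u_H\ge K'\Delta$ and $\Delta\le\epsilon$, where $\epsilon$ is small enough for the estimates below. The two norms are equivalent on $V$. By Lemma~\ref{lem:balanced}, it therefore suffices to show that a run from a regular point reaches a balanced point.

At a regular point $Pd\ne0$, so some $t_i$ with $i\notin S$ is negative and the step exists. Its optimality condition is
\begin{equation}
\label{eq:stat}
\nabla F(Px^+)^\top Pd=\sum_{i\in S}s_i^+t_i.
\end{equation}
A regular point that is not balanced falls under one of two cases.

\emph{Case 1: $r>\beta_*\Delta^{-\theta}$.} Here $E=O(\Delta^{1+\theta})$. By Lemma~\ref{lem:model} the slope at step size 2 is positive, so $\alpha<2$. The same lemma shows that $E^+\ge E/8$ and that the right side of~\eqref{eq:stat} is $E^+(1+o(1))$. The left side is $O(\sqrt\Delta\,\norm{u^+})$, and so is $Q^+$. Thus
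\begin{equation}
\label{eq:regular}
\Delta^+=O\big(\sqrt\Delta\,\norm{u^+}\big),
\end{equation}
and $x^+$ is regular. Comparing with the unit step gives $\Delta^+=O(\Delta^{1+\theta})$, so $\Delta^+\le\Delta/16$. The ratio $E/\Delta\le1$ therefore at least doubles, and Case~1 cannot repeat forever.

\emph{Case 2: $r<\beta_*\Delta^\theta$.} Here $Q=O(\Delta^{1+\theta})$. The slope at step size 3 is negative, so $\alpha>3$. From $u^+=(\alpha-1)Pd+b$ and $\norm{Pd}_H\ge0.9\norm u_H$, we get
\[
\norm{u^+}_H\ge1.7\norm u_H\ge17\norm b_H.
\]
Since $\Delta^+\le\Delta$, the point $x^+$ is regular. Since $u$ stays bounded, Case~2 cannot repeat forever.

It remains to show that Case~2 is never followed by Case~1. In Case~2, \eqref{eq:taylor} gives
\[
(\alpha-1)\nabla F(Px^+)^\top Pd=\big(Hu^++O(\norm{u^+}^2)\big)^\top(u^+-b)\ge\big(\tfrac{16}{17}-o(1)\big)\norm{u^+}_H^2\ge Q^+.
\]
Combining this with~\eqref{eq:stat}, and using $z_i\ge0$ and $z_i^+\ge1$ on $S$,
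\[
Q^+\le\alpha\sum_{i\in S}s_i^+t_i=\sum_{i\in S}s_i^+(z_i^+-z_i)\le\sum_{i\in S}z_i^+e^{-z_i^+}=O\big(E^+\log(1/E^+)\big).
\]
In particular $\Delta^+\le\sqrt{E^+}$, so $r^+=O(\log(1/E^+))=O(\Lambda^+)$. For small $\epsilon$ this is below $\beta_*(\Delta^+)^{-\theta}$, so $x^+$ is not in Case~1. The run therefore reaches a balanced point.\qed

\paragraph{Proof of part (b).}
For $i\in S$ write $(I-P)a_i=c_ih_{j(i)}$, where $c_i>0$ and the vectors $h_j\in V^\perp$ are linearly independent. Let $\tilde y_i=y_i-a_i^\top Pd$, which is at least $1/2$ for small $\Delta$. The vector $(I-P)d$ minimizes $\sum_{i\in S}w_i(a_i^\top h-\tilde y_i)^2$ over $h\in V^\perp$. This problem decouples in the variables $h_j^\top h$, so
\[
h_j^\top d=\frac{\sum_{j(i)=j}w_ic_i\tilde y_i}{\sum_{j(i)=j}w_ic_i^2}\ge\frac1{2\max_ic_i}.
\]
For small $\Delta$, each $t_i=c_ih_{j(i)}^\top d+O(\sqrt\Delta)$ with $i\in S$ is thus bounded below by a positive constant. The right side of~\eqref{eq:stat} is then at least a positive constant times $E^+$, and~\eqref{eq:regular} follows as before. An infinite run has $\Delta_k\to0$, so it reaches a regular point, and the proof of (a) applies.

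Finally, suppose that the cone is a single ray. Every $h\in V^\perp$ has $h+T\bar x$ in the cone for large $T$, so $\bar x$ spans $V^\perp$. Since $a_i^\top\bar x>0$ on $S$, each $(I-P)a_i$ is a positive multiple of $\bar x$.\qed

\subsection{Sharpness of the Lower Bounds}

This section proves Proposition~\ref{prop:sharp}. An infinite run has $\Delta_k\to0$ by Lemma~\ref{lem:conv}. If it contains a regular point, it satisfies~\eqref{eq:linear}. Otherwise $\norm u=O(\Delta)$ at all late iterates. This is always the case for separable data, where $u=0$. At such iterates $Q=O(\Delta^2)$, and Lemma~\ref{lem:model} with $\alpha=\theta\Lambda$ gives
\[
\Delta(x+\alpha d)=\Delta^{1+\theta}(1+o(1)),\qquad\partial_\alpha\Delta(x+\alpha d)=-\Delta^{1+\theta}(1+o(1))<0.
\]
So $\alpha_k>\theta\log(1/\Delta_k)$ for large $k$, and~\eqref{eq:super} holds with $c=\theta/2$.\qed

\subsection{Comparison with Armijo Backtracking}

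This section proves Proposition~\ref{prop:armijo}. We have $\Delta_k\to0$ by Lemma~\ref{lem:conv}. By Lemma~\ref{lem:model},
\[
-\nabla f(x)^\top d=2Q+E+o(\Delta),\qquad f(x)-f(x+d)=Q+(1-1/e)E+o(\Delta).
\]
Since $\sigma<1/2$, the unit step is accepted for all large $k$. The lemma then gives $E^+=E\,(1/e+o(1))$ and $Q^+=O(\Delta^{5/4})$, so $r^+=O(\Delta^{1/4})(1+r)$. Hence $r_k\to0$ and $\Delta_{k+1}/\Delta_k\to1/e$.\qed

\end{document}
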